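# Quadratic Convergence to Sharp Chebyshev Approximations with One Linear Program per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the algorithm of Jing and Fam for nonlinear Chebyshev approximation on a union of intervals, with piecewise analytic data and parameters in a polytope. Each iteration still solves one finite linear program. The main change is that the local extrema of the error are supplemented by midpoints of horizontal chords of the error curve. From every starting point the whole sequence converges to a stationary point. The convergence is quadratic whenever the limit is sharp, that is, whenever the maximum error near it grows at least linearly with the distance from the set of minimizers. The extremal points may be arbitrarily many and of any order, and the limit need be neither isolated nor interior. This covers polynomial and rational approximation of a continuous piecewise analytic function on an interval, degenerate cases included, provided the polytope excludes poles and contains the best approximation. Examples show that both convergence statements are false for the original algorithm.

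**1. Introduction.** Let $\Omega=\{A\in\mathbb R^n: L_j(A)\le 0,\ j=1,\dots,l\}$ be nonempty and bounded, where the $L_j$ are affine. Let $\Delta$ be the union of finitely many compact intervals $I_i$, called *pieces*, which may be single points. Suppose that $F(A,x)$ is real analytic on a neighborhood of $\Omega\times\Delta$ and that $f_i$ is real analytic on a neighborhood of $I_i$. The problem is to minimize

$$e(A)=\max_i\ \max_{x\in I_i}|F(A,x)-f_i(x)|,\qquad A\in\Omega. \tag{1}$$

These assumptions are in force throughout. They describe the approximation of a piecewise analytic, possibly discontinuous function $f$, as considered by Jing and Fam [17].

The algorithm of [17] linearizes the error at its local maxima and solves one linear program in an adaptively chosen box, an idea related to Madsen's [19]. Theorem 3 of [17] states that every limit point is stationary, errors that are constant on an interval being excluded. Theorem 4 of [17] gives quadratic convergence if the iterates converge to a minimax point $A^*$ in the interior of $\Omega$ at which two conditions hold:

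(a) the error has exactly $n+1$ extremal points, each of which either has a nonzero second derivative or stays fixed when $A^*$ is perturbed;

(b) the derivative of $e$ at $A^*$ is positive in every feasible direction.

Conditions like (a) go back to Veidinger's analysis of the Remez algorithm [21]. In semi-infinite programming, nondegeneracy of the maxima is called the reduction ansatz. It underlies the Newton-type methods surveyed by Hettich and Kortanek [15] and the quadratically convergent method of Seidel and Küfer [20]. These methods use second derivatives and can also treat problems where (b) fails.

Condition (a) can be avoided if the linearized problem is solved on all of $\Delta$ at each iteration. Strong uniqueness then suffices, by Cromme [11] and, for discrete problems, Jittorntrum and Osborne [18]. Gauss–Newton and prox-linear methods extend this to the weak sharp minima of Burke and Ferris [8]; see [9] and [12, Section 4.1]. On an interval, however, each such subproblem is itself semi-infinite. Recently Gebken and Ulbrich [14] treated general maxima of smooth functions, under a growth condition at an isolated minimizer, with a much weaker oracle than ours. They obtain R-superlinear convergence of the serious steps of a bundle method, and of all steps for finite maxima.

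We show that one finite linear program per iteration is enough. For a modification of the algorithm of [17] we prove the following.

* The whole sequence $\{A_k\}$ converges to a stationary point $A^*$, with no further assumption (Theorem 1).
* If $A^*$ is sharp, then $\|A_{k+1}-A^*\|\le C\|A_k-A^*\|^2$ for large $k$ (Theorem 2). Sharpness is weaker than (b) and allows nonisolated solutions. Condition (a) and the interior assumption are dropped.

To our knowledge, no method solving one finite linear program per iteration was known to converge quadratically in this setting under (b) alone. Our result includes degenerate rational approximation, which is excluded from the quadratic convergence theorems of [17] and of [2]. Some modification of the algorithm is necessary: at an extremum of order $m$ the original can converge with order exactly $m/(m-1)$, and near nonisolated sharp solutions its iterates can fail to converge. We claim no rate at limits that are not sharp.

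The main device comes from the level set methods of Boyd and Balakrishnan [6] and Bruinsma and Steinbuch [7] for maximizing one fixed function. As in [6], the midpoint of a chord at depth $\tau$ has height within $O(\tau^2)$ of the maximum, whatever its order. Here the function to be maximized is the unknown optimal error, and only a perturbation of it is available. We show that the estimate survives when the depth is comparable to the perturbation, and that such a depth can be computed. The rule for the depth is in the spirit of active set identification [13]. The use of the Łojasiewicz inequality to obtain convergence of iterates follows [1], [4] and [5].

Section 2 states the algorithm, and Section 3 proves its convergence. Section 4 establishes the quadratic rate and compares it with the rate of the original algorithm. Section 5 contains examples.

**2. The Algorithm.** We remove the absolute value in (1) by doubling the domain. Let $T$ be the disjoint union of two copies of every piece, and call these copies the *components* of $T$. Put $g=F-f_i$ on one copy of $I_i$ and $g=f_i-F$ on the other. Then $e(A)=\max_{x\in T}g(A,x)$.

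We write $\|\cdot\|$ for the maximum norm, $(\cdot,\cdot)$ for the inner product, $\nabla$ for the gradient in $A$, and $S(A,d)=\{Z\in\Omega:\|Z-A\|\le d\}$. Fix $K\ge1$ such that, for $A,B\in\Omega$ and $x,y$ in the same component,

$$|g(B,x)-g(A,x)|\le K\|B-A\|,\qquad |(\nabla g(A,x),B-A)|\le K\|B-A\|, \tag{2}$$

$$|g(B,x)-g(A,x)-(\nabla g(A,x),B-A)|\le K\|B-A\|^2, \tag{3}$$

$$\big|[g(B,x)-g(A,x)]-[g(B,y)-g(A,y)]\big|\le K\|B-A\|\,|x-y|. \tag{4}$$

The algorithm does not use $K$. The letters $c$ and $C$ denote positive constants, independent of $k$, which may change from line to line.

Let $X(A)$ consist of the endpoints of the components and the interior strict local maximum and minimum points of $g(A,\cdot)$. An interior strict local maximum point is called a *peak*. By analyticity $X(A)$ is finite, and on each component it contains a maximizer and a minimizer of $g(A,\cdot)$.

Choose constants $0<\beta<1$, $0<\gamma_1<1<\gamma_2$, $\kappa>0$ and $\omega>0$. Choose also numbers $\mu_k>0$ and integers $N_k\ge1$ with

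$$\mu_k\to0,\qquad \mu_k^{1/k}\to1,\qquad \mu_kN_k\to\infty. \tag{5}$$

One choice is $\mu_k=\mu_0(k+1)^{-1/2}$, $N_k=k+1$. Starting from $A_0\in\Omega$ and $d_0>0$, iteration $k$ runs as follows.

*Step 1.* Find $X(A_k)$ and form the *slacks*

$$e(A_k)-g(A_k,x)\quad(x\in X(A_k)),\qquad -L_j(A_k)\quad(1\le j\le l).$$

Let $\tau_k$ be the largest slack not exceeding $d_k$. It exists because one slack is zero.

*Step 2.* Let $Y_k$ consist of $X(A_k)$ and the following points.

(i) For each peak $p$, take the midpoint of the largest interval of $T$ that contains $p$ and on which $g(A_k,\cdot)\ge g(A_k,p)-\tau_k$.

(ii) For each component, take the points dividing it into $\min(N_k,\lceil\omega/v\rceil)$ equal cells. Here $v$ is the maximum minus the minimum of $g(A_k,\cdot)$ on that component, and $\omega/0=\infty$.

*Step 3.* Define

$$\ell_k(Z)=\max_{y\in Y_k}\big[g(A_k,y)+(\nabla g(A_k,y),Z-A_k)\big],\qquad \Phi_k(Z)=\ell_k(Z)+\mu_k\|Z-A_k\|. \tag{6}$$

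Find any minimizer $\bar A_k$ of $\Phi_k$ on $S(A_k,d_k)$. Put $h_k=\|\bar A_k-A_k\|$ and $D_k=e(A_k)-\ell_k(\bar A_k)$.

*Step 4.* If $h_k=0$, the iteration is *null*: set $A_{k+1}=A_k$ and $d_{k+1}=d_k$. If $h_k>0$ and

$$e(A_k)-e(\bar A_k)\ge\beta D_k+\kappa h_k^2, \tag{7}$$

it is *accepted*: set $A_{k+1}=\bar A_k$ and $d_{k+1}=\gamma_2h_k$. Otherwise it is *rejected*: set $A_{k+1}=A_k$ and $d_{k+1}=\gamma_1h_k$.

Step 3 is a linear program in $n+2$ variables, namely $Z$ and upper bounds for $\ell_k(Z)$ and $\|Z-A_k\|$. Step 2(i) adds at most one row per peak, at the cost of locating two level crossings. It needs no higher derivatives and no knowledge of the order of the peak. Step 2(ii) is a safeguard against constant errors and adds nothing when $v\ge\omega$. The penalty in (6) keeps the iterates from drifting along a set of solutions.

As in [17], all steps are assumed to be carried out exactly. We omit a stopping test, so the sequence is infinite, though it may become constant.

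**3. The Convergence Theorem.** By the usual formula for a maximum of smooth functions, the derivative of $e$ at $A$ in a feasible direction $V$ is

$$e'(A;V)=\max\{(\nabla g(A,x),V): g(A,x)=e(A)\}.$$

*Definition 1.* A point $A\in\Omega$ is *stationary* if $e'(A;Z-A)\ge0$ for all $Z\in\Omega$.

LEMMA 1. *For all $k$ and all $Z\in\Omega$,*

$$\ell_k(Z)\le e(Z)+K\|Z-A_k\|^2,\qquad 0\le D_k\le Kh_k. \tag{8}$$

*If $h_k<d_k$, then $\bar A_k$ minimizes $\Phi_k$ on $\Omega$. If $B\in\Omega$ and $\Phi_k(B)\le e(A_k)-\eta$ with $\eta>0$, then $D_k\ge\eta\min(1,d_k/\|B-A_k\|)$, and $D_k\ge\eta$ when $h_k<d_k$.*

*Proof.* The first inequality follows from (3). Since $\Phi_k(A_k)=\ell_k(A_k)=e(A_k)$, we have $D_k\ge e(A_k)-\Phi_k(\bar A_k)\ge0$, and (2) gives $D_k\le Kh_k$. If $h_k<d_k$, then $\bar A_k$ is a local, hence global, minimizer on $\Omega$ of the convex function $\Phi_k$. For the last assertion, use convexity at the point $A_k+\min(1,d_k/\|B-A_k\|)(B-A_k)$, or compare with $B$ itself when $h_k<d_k$. □

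We use two facts about subanalytic sets.

First, bounded subanalytic sets are stable under projections, finite unions and differences, and the number of connected components of their fibers is bounded [3]. Hence the graph of $e$ is subanalytic. Applying the bound to $\{(A,x):\partial g(A,x)/\partial x=0\}$ shows that the cardinality of $X(A)$ is bounded on $\Omega$.

The second fact is the Łojasiewicz inequality of [4, Theorem 3.1]. Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on that domain. Near each point $B$ of the domain there are $c>0$ and $\theta\in[0,1)$ such that

$$|V|_2\ge c\,|\psi(Z)-\psi(B)|^\theta$$

whenever $\psi(Z)\ne\psi(B)$ and $V$ is a limiting subgradient of $\psi$ at $Z$. Here $|\cdot|_2$ is the Euclidean norm. The theorem is stated in [4] for critical $B$. Near other points it is immediate, because the subgradients stay away from zero.

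LEMMA 2. *Let $e^*$ be a value of $e$. There are $\theta\in[\frac12,1)$, $c>0$ and $\eta>0$ such that, if $A\in\Omega$, $t>0$ and $0<\delta=e(A)-e^*<\eta$, then*

$$e(A)-\min_{S(A,t)}e\ \ge\ c\min(t\delta^\theta,\delta).$$

*Proof.* Extend $e$ by $+\infty$ outside $\Omega$. Cover the compact set $\{e=e^*\}$ by finitely many neighborhoods in which the Łojasiewicz inequality holds. This gives $c_0>0$, $\eta\in(0,1)$ and $\theta\in[\frac12,1)$ such that

$$|V|_2\ge c_0(e(Z)-e^*)^\theta \tag{9}$$

for every subgradient $V$ at every point $Z$ with $0<e(Z)-e^*<\eta$.

Put $a=\frac12c_0(\delta/2)^\theta$, and let $Z$ minimize $e(Z)+(a/t)|Z-A|_2^2$ subject to $Z\in\Omega$ and $|Z-A|_2\le t$. Then $Z\in S(A,t)$ and $e(Z)\le e(A)$. If $|Z-A|_2=t$, then $e(A)-e(Z)\ge at$. Otherwise $(2a/t)(A-Z)$ is a subgradient at $Z$ of length less than $2a$. In that case (9) forces $e(Z)-e^*<\delta/2$, so $e(A)-e(Z)>\delta/2$. □

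The values $e(A_k)$ are nonincreasing. From now on $e^*$ is their limit and $\delta_k=e(A_k)-e^*$.

LEMMA 3. *We have $\sum_k\|A_{k+1}-A_k\|<\infty$ and $h_k\to0$. If infinitely many iterations are not null, then $d_k\to0$.*

*Proof.* Let $k$ be large and accepted, so that $0<\delta_k<1$. If $Z\in S(A_k,h_k)$, then $\Phi_k(\bar A_k)\le\Phi_k(Z)$, and the penalty at $Z$ is at most the penalty at $\bar A_k$. Therefore $\ell_k(\bar A_k)\le\ell_k(Z)\le e(Z)+Kh_k^2$. Lemma 2 and (7) now give

$$c\min(h_k\delta_k^\theta,\delta_k)\le D_k+Kh_k^2\le C(\delta_k-\delta_{k+1}).$$

Also $\kappa h_k^2\le\delta_k$ by (7). Since $\theta\ge\frac12$, it follows that $h_k\delta_k^\theta\le\kappa^{-1/2}\delta_k$. Hence, by concavity of $t^{1-\theta}$,

$$h_k\le C\delta_k^{-\theta}(\delta_k-\delta_{k+1})\le \frac{C}{1-\theta}\big(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\big).$$

Only accepted iterations move $A_k$, so summation proves the first assertion.

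Null iterations leave $d_k$ unchanged, and all others satisfy

$$d_{k+1}\le\gamma_1d_k+\gamma_2\|A_{k+1}-A_k\|. \tag{10}$$

If there are infinitely many of the latter, then $h_k\le d_k\to0$. Otherwise $h_k=0$ for large $k$. □

Thus $A_k$ converges to a point $A^*$ with $e(A^*)=e^*$. Put

$$\rho_k=\|A_k-A^*\|,\qquad \varphi(x)=e^*-g(A^*,x)\ge0 .$$

The zeros of $\varphi$ are the extremal points of the limiting error. Call a component *flat* if $\varphi$ vanishes identically on it. On the other components $\varphi$ has finitely many zeros, each of finite order. Let $m\ge2$ be an upper bound for these orders.

For each zero $x^*$ on a nonflat component, fix a compact interval $J$ that is a neighborhood of $x^*$ relative to the component. Take $J$ so small that $\varphi$ is monotone on each side of $x^*$ in $J$ and

$$c|x-x^*|^m\le\varphi(x)\le C|\varphi'(x)|\qquad(x\in J). \tag{11}$$

Outside these intervals and the flat components, $\varphi$ has a positive lower bound.

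Let $p_k=p_k(x^*)$ be a maximizer of $g(A_k,\cdot)$ on $J$. By (4),

$$\varphi(p_k)+\big[g(A_k,p_k)-g(A_k,x^*)\big]\le K\rho_k|p_k-x^*|. \tag{12}$$

Both terms on the left are nonnegative. With (11) we obtain, as in [17, (9)],

$$|p_k-x^*|\le C\rho_k^{1/(m-1)}. \tag{13}$$

For large $k$ the function $g(A_k,\cdot)$ is nonconstant on this component, and $p_k$ lies in the interior of $J$ relative to the component. So $p_k$ is a peak or an endpoint of the component, and $p_k\in X(A_k)$.

On a flat component the oscillation of $g(A_k,\cdot)$ is at most $2K\rho_k$. The cells of Step 2(ii) there have length at most $C(\rho_k+1/N_k)$.

LEMMA 4. *For large $k$,*

$$e(\bar A_k)-\ell_k(\bar A_k)\le\varepsilon_kh_k,\qquad\text{where }\ \varepsilon_k=C\big((\rho_k+h_k)^{1/m}+1/N_k\big)\to0. \tag{14}$$

*Consequently,*

$$D_k=o(h_k)\quad\text{along the rejected iterations.} \tag{15}$$

*Proof.* Let $z$ maximize $g(\bar A_k,\cdot)$ on $T$. By (2), $\varphi(z)\le2K(\rho_k+h_k)$. We claim that some $y\in Y_k$ in the component of $z$ satisfies

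$$g(A_k,y)\ge g(A_k,z),\qquad |y-z|\le C\big((\rho_k+h_k)^{1/m}+1/N_k\big).$$

If the component is flat, maximize $g(A_k,\cdot)$ on a cell containing $z$. The maximum is attained at an endpoint of the cell or at a peak, and we take that point as $y$. If the component is not flat, then for large $k$ the point $z$ lies in one of the intervals $J$. We take $y=p_k$ and apply (11) and (13). This proves the claim.

By (4) and then (3),

$$e(\bar A_k)=g(\bar A_k,z)\le g(\bar A_k,y)+Kh_k|y-z|\le\ell_k(\bar A_k)+Kh_k^2+Kh_k|y-z|,$$

which gives (14). Hence $e(A_k)-e(\bar A_k)\ge D_k-\varepsilon_kh_k$. If (7) fails, then $(1-\beta)D_k<(\varepsilon_k+\kappa h_k)h_k$, and (15) follows. □

THEOREM 1. *For every $A_0\in\Omega$ and $d_0>0$, the sequence $\{A_k\}$ has finite length and converges to a stationary point $A^*$. The cardinality of $Y_k$ is $O(N_k)$. It is bounded if $F(A^*,\cdot)-f_i$ is nonconstant on every piece $I_i$ of positive length.*

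*Proof.* Convergence and finite length were shown in Lemma 3. Suppose that $A^*$ is not stationary. A short step in a descent direction gives $B\in\Omega$ and $\eta>0$ with

$$e(B)+K\|B-A^*\|^2\le e^*-2\eta.$$

By (8) and $\mu_k\to0$, we have $\Phi_k(B)\le e(A_k)-\eta$ for large $k$. Since $D_k\le Kh_k\to0$, Lemma 1 shows that $h_k=d_k$ and $D_k\ge ch_k$ for large $k$. By (15), all late iterations are accepted. Then $h_{k+1}=\gamma_2h_k>0$ for all large $k$, contrary to $h_k\to0$.

The cardinality of $X(A_k)$, and with it the number of midpoints, is bounded. Step 2(ii) uses at most $N_k$ cells on each component. It uses a bounded number if the oscillation there has a positive limit. □

**4. Discussion of the Rate.** We now state the only hypothesis needed for quadratic convergence. It is the local form of the weak sharp minimum of [8].

*Definition 2.* Let $M=\{A\in\Omega:e(A)=e(A^*)\}$. The point $A^*$ is *sharp* if, for some $\sigma>0$,

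$$e(A)-e(A^*)\ge\sigma\operatorname{dist}(A,M)\qquad\text{for all }A\in\Omega\text{ near }A^*. \tag{16}$$

Condition (b) implies sharpness. Indeed, the cone of feasible directions is closed, so (b) gives $e'(A^*;A-A^*)\ge c\|A-A^*\|$ on $\Omega$. By (3),

$$e(A)\ge e(A^*)+e'(A^*;A-A^*)-K\|A-A^*\|^2,$$

and (16) follows.

In Lemmas 5–7 we assume that the limit $A^*$ is sharp and that $\delta_k>0$ for all $k$. The first lemma shows that, along the sequence, $A^*$ behaves like an isolated solution.

LEMMA 5. *All late iterations are accepted, $d_k\to0$, and for large $k$*

$$\delta_k\ge c\rho_k,\qquad h_k\le2\rho_k,\qquad \rho_k=o(d_k). \tag{17}$$

*Proof.* All indices in this proof are taken large. Let $B_k\in M$ be nearest to $A_k$, and put $r_k=\|B_k-A_k\|$. Then $0<r_k\le\rho_k$ and $\sigma r_k\le\delta_k\le Kr_k$. By (8),

$$\Phi_k(B_k)\le e^*+(\mu_k+Kr_k)r_k\le e(A_k)-\tfrac12\delta_k. \tag{18}$$

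Lemma 1 gives

$$D_k\ge\tfrac12\min(\delta_k,\sigma d_k),\qquad\text{and}\qquad D_k\ge\tfrac12\delta_k\ \text{ if }h_k<d_k. \tag{19}$$

In particular no late iteration is null, and $d_k\to0$. Since $h_k\le d_k$, (15) and (19) imply

$$\delta_k=o(h_k)\quad\text{along the rejected iterations.} \tag{20}$$

We first prove geometric decay. There are three cases for the ratio $d_{k+1}/\delta_{k+1}$.

* After a rejected iteration it equals $\gamma_1h_k/\delta_k$, which is at least $1$ by (20).
* After an accepted iteration with $h_k=d_k$ it is at least $d_k/\delta_k$.
* After an accepted iteration with $h_k<d_k$ it is at least $1/(2K)$, because $d_{k+1}\ge h_k\ge D_k/K\ge\delta_k/(2K)$.

Hence $d_k\ge c\delta_k$, and (19) gives $D_k\ge c\delta_k$. By (7), each accepted iteration from some index $k_0$ on multiplies $\delta_k$ by at most a fixed $\lambda\in(0,1)$.

If $a$ of the iterations $k_0,\dots,k-1$ are accepted, then

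$$\delta_k\le\lambda^a\delta_{k_0},\qquad c\delta_k\le d_k\le\gamma_2^{\,a}\gamma_1^{\,k-k_0-a}d_{k_0}.$$

Choose $\alpha\in(0,1)$ with $\gamma_2^\alpha\gamma_1^{1-\alpha}<1$. Use the first bound if $a\ge\alpha(k-k_0)$, and the second otherwise. This shows that $\delta_k$ is bounded by a geometrically decreasing sequence. The same is then true of $\|A_{k+1}-A_k\|\le(\delta_k/\kappa)^{1/2}$, of $\rho_k$, and, by (10), of $d_k$ and $h_k$. From (5) and (14) we conclude that

$$\varepsilon_k=o(\mu_k),\qquad r_k=o(\mu_k).$$

Call $k$ *free* if $\Phi_k(\bar A_k)\le\Phi_k(B_k)$. This holds when $d_k\ge r_k$ and, by Lemma 1, when $h_k<d_k$. If $k$ is not free, then $h_k=d_k<r_k\le\delta_k/\sigma$. By (20) the iteration is then accepted, and $d_{k+1}=\gamma_2d_k$. Since $d_k\to0$, there are arbitrarily large free indices.

For free $k$, (16), (14) and (18) yield

$$\sigma\operatorname{dist}(\bar A_k,M)\le e(\bar A_k)-e^*\le(\mu_k+Kr_k)r_k-(\mu_k-\varepsilon_k)h_k .$$

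It follows that $h_k\le2r_k$, so the iteration is accepted by (20). It also follows that $r_{k+1}\le(2\mu_k/\sigma)r_k\le r_k/2$. Thus

$$d_{k+1}\ge h_k\ge r_k-r_{k+1}\ge r_k/2\ge r_{k+1},$$

and $k+1$ is free. By induction all large indices are free and accepted. Therefore $\rho_k\le\sum_{j\ge k}2r_j\le4r_k$, which gives $\delta_k\ge\sigma\rho_k/4$. Finally, $d_{k+1}/\rho_{k+1}\ge r_k/(8r_{k+1})\to\infty$. □

LEMMA 6. *For large $k$ we have $c\rho_k\le\tau_k\le C\rho_k$.*

*Proof.* Write $s_k(x)=e(A_k)-g(A_k,x)$. By (2), $|s_k(x)-\varphi(x)|\le2K\rho_k$ on $T$.

For the upper bound, let $x\in X(A_k)$ satisfy $s_k(x)\le d_k$. Then $\varphi(x)\le d_k+2K\rho_k$, which tends to zero. If $x$ lies on a flat component, or is one of the finitely many endpoints, then $\varphi(x)=0$ for large $k$. Otherwise $x$ is a critical point of $g(A_k,\cdot)$ in one of the intervals $J$. Then (4) gives $|\varphi'(x)|\le K\rho_k$, and (11) gives $\varphi(x)\le C\rho_k$. In every case $s_k(x)\le C\rho_k$.

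Similarly, for large $k$ a constraint with slack at most $d_k$ is active at $A^*$, so its slack is at most $C\rho_k$. This proves the upper bound.

For the lower bound we use stationarity. There are finitely many zeros $x_i$ of $\varphi$, weights $\lambda_i\ge0$ with sum $1$, and numbers $\xi_j\ge0$ for the constraints active at $A^*$, such that

$$\sum_i\lambda_i\nabla g(A^*,x_i)+\sum_j\xi_j\nabla L_j=0.$$

Indeed, the vectors of this form make up a closed convex set, and separating it from the origin would give a feasible descent direction. By (3) and (17),

$$\sum_i\lambda_is_k(x_i)+\sum_j\xi_j\big(-L_j(A_k)\big)=\delta_k+O(\rho_k^2)\ge c\rho_k.$$

So one of the numbers $s_k(x_i)$, $-L_j(A_k)$ is at least $c_1\rho_k$, for a fixed $c_1>0$. All of them are $O(\rho_k)=o(d_k)$.

If that number is $-L_j(A_k)$, then $\tau_k\ge c_1\rho_k$. Suppose it is $s_k(x_i)$. If $x_i$ lies on a flat component, let $x\in X(A_k)$ minimize $g(A_k,\cdot)$ there. Then $s_k(x_i)\le s_k(x)\le2K\rho_k$. Otherwise let $x=p_k(x_i)$. Then (12) and (13) give $s_k(x)=s_k(x_i)+o(\rho_k)$. In both cases $x\in X(A_k)$ and $c_1\rho_k/2\le s_k(x)\le d_k$, so $\tau_k\ge c_1\rho_k/2$. □

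The next lemma is the reason for Step 2(i). At the peak itself, (12) and (13) give only $\varphi(p_k)=O(\rho_k^{m/(m-1)})$.

LEMMA 7. *Let $x^*$ be a zero of $\varphi$ in the interior of a nonflat component, and let $y_k$ be the midpoint assigned to the peak $p_k(x^*)$ in Step 2(i). Then $y_k\to x^*$ and $\varphi(y_k)=O(\rho_k^2)$.*

*Proof.* Translate so that $x^*=0$. Then $\varphi(t)=at^\nu(1+O(t))$, with $a>0$ and $\nu$ even. By (4),

$$g(A_k,t)=g(A_k,0)-\varphi(t)+u_k(t),\qquad |u_k(t)|\le K\rho_k|t|.$$

The inequality in Step 2(i) can therefore be written as

$$\varphi(t)-u_k(t)\le\tau_k',\qquad\text{where }\ \tau_k'=\tau_k-\big[g(A_k,p_k)-g(A_k,0)\big]. \tag{21}$$

By (12) and (13), $\tau_k'=\tau_k+o(\rho_k)$. Lemma 6 then gives $c\rho_k\le\tau_k'\le C\rho_k$.

Let $[t_-,t_+]$ be the interval of Step 2(i). For $t$ between $0$ and $p_k$, monotonicity of $\varphi$ and (12) give

$$\varphi(t)-u_k(t)\le2K\rho_k|p_k|<\tau_k'$$

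when $k$ is large. Hence $t_-\le0\le t_+$. For each fixed small $t\ne0$, (21) fails for large $k$. So $t_\pm\to0$, and equality holds in (21) at $t_\pm$. Since $\rho_k\le C\tau_k'$,

$$a|t_\pm|^\nu\big(1+O(|t_\pm|)\big)=\tau_k'+u_k(t_\pm)=\tau_k'\big(1+O(|t_\pm|)\big).$$

Put $w=(\tau_k'/a)^{1/\nu}$. Taking $\nu$th roots gives $|t_\pm|=w(1+O(|t_\pm|))$, and so $t_\pm=\pm w+O(w^2)$. Consequently $y_k=\frac12(t_-+t_+)=O(w^2)$, and

$$\varphi(y_k)=O(w^{2\nu})=O(\rho_k^2).\qquad\square$$

THEOREM 2. *If the limit $A^*$ in Theorem 1 is sharp, then there is a constant $C$ such that*

$$\|A_{k+1}-A^*\|\le C\|A_k-A^*\|^2\qquad\text{for all large }k.$$

*Proof.* If $\delta_k=0$ for some $k$, no further iteration is accepted and the sequence is eventually equal to $A^*$. Otherwise Lemmas 5–7 apply, and $A_{k+1}=\bar A_k$ for large $k$.

Let $z_k$ maximize $g(A_{k+1},\cdot)$ on $T$, so that $\varphi(z_k)\to0$. There is a point $y_k\in Y_k$ in the component of $z_k$ with

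$$|y_k-z_k|\to0,\qquad\varphi(y_k)=O(\rho_k^2).$$

On a flat component, take the nearest endpoint of a cell. On a nonflat component, $z_k$ is within $o(1)$ of one of the finitely many zeros $x^*$. Take $x^*$ itself if it is an endpoint, and otherwise take the midpoint of Lemma 7.

Using $g(A^*,z_k)\le e^*$ and (4), we obtain

$$\begin{aligned}\delta_{k+1}&\le g(A_{k+1},z_k)-g(A^*,z_k)\\&\le g(A_{k+1},y_k)-g(A^*,y_k)+K|y_k-z_k|\rho_{k+1}\\&= g(A_{k+1},y_k)-e^*+O(\rho_k^2)+o(\rho_{k+1}).\end{aligned} \tag{22}$$

By (17), $A^*\in S(A_k,d_k)$, so $\Phi_k(A_{k+1})\le\Phi_k(A^*)$. Since $\rho_k-h_k\le\rho_{k+1}$, (8) gives

$$\ell_k(A_{k+1})\le\ell_k(A^*)+\mu_k(\rho_k-h_k)\le e^*+K\rho_k^2+\mu_k\rho_{k+1}.$$

By (3) and (17), $g(A_{k+1},y_k)\le\ell_k(A_{k+1})+4K\rho_k^2$. Substituting these bounds in (22) and using (17) once more, we find

$$c\rho_{k+1}\le\delta_{k+1}\le C\rho_k^2+o(\rho_{k+1}).$$

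For large $k$ the last term is absorbed on the left. □

For polynomial and rational approximation, sharpness can be verified in advance.

COROLLARY 1. *Let $\Delta$ be an interval of positive length, and let $f$ be continuous on $\Delta$ and equal to $f_i$ on each piece $I_i$. Let $F=P/Q$, where $A$ is the coefficient vector of polynomials $P,Q$ of degrees at most $n_1,n_2$. Suppose that $Q>0$ on $\Delta$ for every $A\in\Omega$, and that some point of $\Omega$ represents the best approximation $R^*$ of type $(n_1,n_2)$ to $f$. Then, from every starting point, $\{A_k\}$ converges quadratically to a coefficient vector of $R^*$, whether or not $R^*$ is degenerate.*

A linear normalization of $Q$ may be included among the constraints. The choice $Q=1$ gives polynomial approximation.

*Proof.* Let $A^\circ=(P^\circ,Q^\circ)\in\Omega$ represent $R^*$. The familiar pseudoconvexity identity for quotients is

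$$(\nabla g(A,x),A^\circ-A)=\frac{Q^\circ(x)}{Q(x)}\big(g(A^\circ,x)-g(A,x)\big).$$

It shows that no point with $e(A)>e(A^\circ)$ is stationary. By Theorem 1, $e^*=e(A^\circ)$. It remains to prove (16).

Write $R^*=P^*/Q^*$ in lowest terms, with $Q^*>0$ on $\Delta$. Put $\nu=\max(n_1+\deg Q^*,\,n_2+\deg P^*)$, where $\deg0=-\infty$. The alternation theorem [10, Chapter 5] provides points $x_0<\dots<x_{\nu+1}$ and alternating signs $\sigma_i$ with $\sigma_i(R^*-f)(x_i)=e^*$. If $e^*=0$, any such points and signs will do.

The polynomial $W_A=PQ^*-P^*Q$ depends linearly on $A$ and has degree at most $\nu$. Moreover,

$$e(A)-e^*\ge\max_i\frac{\sigma_iW_A(x_i)}{Q(x_i)Q^*(x_i)}.$$

Suppose that a polynomial $W$ of degree at most $\nu$ has $\sigma_iW(x_i)\le0$ for all $i$. Its divided difference on $x_0,\dots,x_{\nu+1}$ is zero and is a sum of terms of one sign. Hence every $W(x_i)$ is zero, and $W=0$. By compactness and homogeneity, $\max_i\sigma_iW(x_i)\ge c\|W\|$ for all $W$ of degree at most $\nu$, in the coefficient norm.

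Since $QQ^*$ is positive and bounded, $e(A)-e^*\ge c\|W_A\|$ on $\Omega$. It follows that $M=\{A\in\Omega:W_A=0\}$. Hoffman's theorem [16] bounds the distance to the solution set of a consistent finite linear system by a constant times the residual. It gives $\operatorname{dist}(A,M)\le C\|W_A\|$ on $\Omega$. Thus (16) holds, and Theorem 2 applies. □

We finish this section by determining what the original algorithm achieves without (a). That algorithm builds $\ell_k$ from the local maxima of $|F(A_k,\cdot)-f|$ alone and has $\mu_k=0$. We keep the notation $\bar A_k$, $h_k$, $D_k$ for it. We need only one property of its update rules. It sets $A_{k+1}=\bar A_k$ and $d_{k+1}=\gamma_2h_k$ whenever $D_k>0$ and

$$|e(\bar A_k)-\ell_k(\bar A_k)|\le\beta_2D_k, \tag{23}$$

where $\beta_2\in(0,1)$ is one of its constants; see [17, Steps 3 and 4 and (24)].

THEOREM 3. *Let the pieces be pairwise disjoint. Suppose that the algorithm of [17] generates an infinite sequence converging to a point $A^*$ at which (b) holds and $e(A^*)>0$. Suppose that $\varphi$ has finitely many zeros, and that those on components of positive length have order at most $m$, where $m\ge2$. Then*

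$$\|A_{k+1}-A^*\|=O\big(\|A_k-A^*\|^{m/(m-1)}\big).$$

*For each even $m$ the exponent is best possible.*

*Proof.* Put $q=m/(m-1)\le2$. For a zero $x^*$ on a one-point component let $p_k(x^*)=x^*$. For large $k$, every $p_k(x^*)$ is a local maximum point of the absolute error, and so supplies a row of $\ell_k$. By (12) and (13), $\varphi(p_k)=O(\rho_k^q)$. Thus, by (3), the value of this row at $A^*$ is at least $e^*-C\rho_k^q$. Its gradient tends to $\nabla g(A^*,x^*)$. Condition (b) therefore gives

$$\ell_k(Z)\ge e^*-C\rho_k^q+c\|Z-A^*\|\qquad(Z\in\Omega). \tag{24}$$

Since $\ell_k(\bar A_k)\le e(A_k)\le e^*+K\rho_k$, it follows that $h_k\le C\rho_k$.

Lemma 1 remains valid for this model, and $\ell_k(A^*)\le e^*+K\rho_k^2\le e(A_k)-c\rho_k$. Hence $D_k\ge c\min(\rho_k,d_k)\ge ch_k$. The proof of Lemma 4 now needs only the points $p_k$. Together with (8) it gives $|e(\bar A_k)-\ell_k(\bar A_k)|=o(h_k)$. So (23) holds for all large $k$.

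Then $d_{k+1}=\gamma_2h_k\to0$, which forces $h_k<d_k$ for arbitrarily large $k$. Whenever $h_k<d_k$ or $\rho_k\le d_k$, we have $\ell_k(\bar A_k)\le\ell_k(A^*)$, and (24) gives $\rho_{k+1}\le C\rho_k^q$. For large $k$ this implies $d_{k+1}\ge\rho_k-\rho_{k+1}\ge\rho_{k+1}$. The estimate follows by induction. Example 1 below shows that the exponent is attained. □

**5. Examples.** The examples are worked analytically; no numerical experiments are reported.

*Example 1.* Let $m\ge2$ be even, and take

$$\Delta=[-\tfrac12,1],\qquad\Omega=[-1,1],\qquad F(a,x)=a(1+x),\qquad f(x)=2x^m-1.$$

This is a linear problem satisfying the Haar condition. The signed error is $1-2x^m+a(1+x)$. We have $e(0)=1$ and $e(a)\ge\max(1+a,1-2a)$, so (b) holds at $a^*=0$. The extremal points are $0$ and $1$. For $m\ge4$, the only hypothesis of [17, Theorem 4] that fails is nondegeneracy at $x=0$.

For small $a_k>0$, the absolute error has exactly two local maximum points, $p=(a_k/(2m))^{1/(m-1)}$ and $1$. The corresponding rows are $1-2p^m+z(1+p)$ and $1-2z$. If $d_k\ge a_k$, the linear program of [17] has the unique solution

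$$\bar a_k=\frac{2p^m}{3+p}=o(a_k).$$

Here $D_k\ge a_k$ and $|e(\bar a_k)-\ell_k(\bar a_k)|=O(\bar a_k)$. Thus (23) holds, and $d_{k+1}\ge a_{k+1}>0$. Starting from small $a_0>0$ and $d_0\ge a_0$, the original algorithm therefore satisfies

$$a_{k+1}\sim\frac23\Big(\frac{a_k}{2m}\Big)^{m/(m-1)}.$$

The Remez algorithm with reference $\{p,1\}$ produces the same iterates.

Now run the algorithm of Section 2 with $\omega\le1$, all $\mu_k<1$, small $a_0>0$, and $4a_0\le d_0\le2^{-m}$. As long as $4a_k\le d_k\le2^{-m}$, the depth $\tau_k\sim3a_k$ is the slack at the extremal point $1$. The ends of the chord solve $2t^m-a_kt=\tau_k'$, with $\tau_k'\sim3a_k$. Writing $2w^m=\tau_k'$, we get

$$t_\pm=\pm w+\frac{w^2}{3m}+o(w^2),$$

so the midpoint is $y\sim w^2/(3m)$. The penalty is smaller than the absolute slopes of the relevant rows. Hence the minimizer in Step 3 is the smaller of $2y^m/(3+y)$ and $2p^m/(3+p)$. It satisfies (7), since $D_k\sim a_k$ and $e(a_k)-e(\bar a_k)\sim a_k$, and the bounds on $d_k$ persist. Therefore

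$$a_{k+1}\sim\tfrac32(3m)^{-m}a_k^2 .$$

In particular, the exponent $2$ in Theorem 2 cannot be raised.

*Example 2.* The original algorithm need not converge, even when all minimizers are sharp and each of its linear programs has a unique solution. Put $\epsilon=\beta_2/2$ and $\psi(a)=a-a^3$, and take

$$\Delta=[-1,1],\quad\Omega=\{|a|\le\tfrac14,\ |b|\le1\},\quad F=\psi(a)x+\epsilon ab,\quad f=-1-x^2.$$

The error is positive, and its only local maximum points are $\pm1$. Thus

$$e(a,b)=2+|\psi(a)|+\epsilon ab\ge2+\tfrac7{16}|a|.$$

The minimizers form the segment $a=0$, and all are sharp.

Suppose that the current point has small $a\ne0$ and $b=\operatorname{sgn}a$, and that $d\ge2$. The model at $(a',b')$ is

$$2+|\psi(a)+\psi'(a)(a'-a)|+\epsilon\big(ba'+a(b'-b)\big).$$

Since $\psi'(a)>\epsilon$, its unique minimizer is $a'=-2a^3/(1-3a^2)$, $b'=-b$. The predicted decrease is $(1+3\epsilon)|a|+O(|a|^3)$, and the left side of (23) is $\beta_2|a|+O(|a|^3)$. So (23) holds. The new radius is $2\gamma_2$, and $b'=\operatorname{sgn}a'$, so the situation repeats. Hence $a_k\to0$, while $b_k=(-1)^kb_0$. By Theorems 1 and 2, the algorithm of Section 2 converges on this problem, and does so quadratically when its limit is a minimizer.

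*Example 3.* Example 2 of [17] approximates $x^2$ on $[-1,1]$ by $(a_1+a_2x)/(1+a_3x)$. The best approximation is the constant $\frac12$. It is represented by every vector $(\frac12,\frac12a_3,a_3)$ with $|a_3|<1$, so (b) fails. Take $|a_1|,|a_2|\le1$ and $|a_3|\le1-\eta$, with any $\eta\in(0,1)$, so that poles are excluded. Corollary 1 then gives quadratic convergence from every starting point.
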